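# A Short Convergence Proof for a Self-adaptive Trust Region Method with a Larger Step-Size Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof that liminf ‖g_k‖ = 0 for Feng's self-adaptive trust region method with line search. We assume a bounded level set, bounded model Hessians, a positive acceptance threshold, and boundedness of either the quasi-Newton steps or the trial steps. Feng's statement omits the last three conditions, although its proof relies on them, and we show by examples that none of them can be dropped. Our argument estimates directly the decrease after a rejected step. It needs no estimate of the reduction ratio and does not rely on shrinking the radius. We also prove superlinear convergence under fewer hypotheses than Feng's, namely exact subproblem solutions, convergence to a nondegenerate minimizer, and the Dennis–Moré condition.

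**Keywords**—unconstrained optimization; trust region method; line search; global convergence; superlinear convergence

## I. INTRODUCTION

The problem under study is

$$\min_{x\in R^n} f(x), \tag{1}$$

with $f:R^n\to R$ twice continuously differentiable. The following notation is used.

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $I_n$ is the identity matrix.
- $g(x)=\nabla f(x)$ and $H(x)=\nabla^2f(x)$.
- At an iterate $x_k$, we write $f_k=f(x_k)$ and $g_k=g(x_k)$.
- $B_k$, the model Hessian, is symmetric and nonsingular.

A trust region method obtains its trial step $s_k$ from the subproblem

$$\min\ q_k(s)=g_k^Ts+\tfrac12 s^TB_ks\quad\text{s.t.}\quad \|s\|\le\Delta_k, \tag{2}$$

and judges it by the ratio

$$r_k=\frac{Ares_k}{Pres_k},\qquad Ares_k=f_k-f(x_k+s_k),\qquad Pres_k=-q_k(s_k). \tag{3}$$

Zhang, Zhang and Liao [1] and Fan and Yuan [2] made the radius depend on the current gradient. Nocedal and Yuan [3] backtracked along a failed step instead of solving (2) again, and Gertz [4] added a Wolfe line search to the trust region iteration. Adaptive radii and line searches were combined in [5] and [6]. Feng [7] joined the line search of Shi and Shen [8] to the rule

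$$\Delta_k=\mu_k\|B_k^{-1}g_k\|, \tag{4}$$

and stated a global and a superlinear convergence theorem for the resulting method.

The usual global convergence proof [9, Section 6.4] counts only the decrease at accepted steps. It therefore needs three preliminary facts:

- (a) a small radius forces acceptance, by an estimate of $|r_k-1|$;
- (b) the radius cannot collapse while the gradient stays away from zero, by (a) and induction;
- (c) rejections cannot then continue forever, by (b) and the contraction of the radius.

The simplest treatments we know, by Curtis, Lubberts and Robinson [10] and by Rieussec and Bastin [11], follow this plan for methods without a line search. The proof in [7] rearranges the same ingredients.

In this paper, (a)–(c) are replaced by one backtracking estimate. The points tested by the line search depend on the direction of $s_k$ but not on its length. So, if the gradients stay away from zero and the trial steps are bounded, every rejection lowers $f$ by a fixed amount, however small the radius is. Only finitely many steps can then be rejected, and the theorem follows at once. The backtracking estimate itself is classical, going back to Armijo [12] and, for this search, to [8]. Our contribution is to use it in place of the analysis of the radius.

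The statement also needs a correction. Theorem 1 of [7] assumes only a bounded level set and bounded gradients, and in that literal form it is false. Its proof also invokes a bound on $\|B_k\|$, needs the acceptance threshold to be positive, and infers $\Delta_k\to0$ from $\mu_k\to0$, which treats $B_k^{-1}g_k$ as bounded. We prove the full conclusion under these three conditions, the last in a weaker form. Examples 1–3 show that none of them can be omitted.

## II. ADAPTIVE TRUST REGION METHOD

We recall the method of [7]. When $s_k$ is rejected, put $h_k=-g_k^Ts_k/(s_k^TB_ks_k)$. The step size $\lambda_k$ is the first of $h_k,\beta h_k,\beta^2h_k,\dots$ to satisfy

$$f(x_k+\lambda s_k)-f_k\le\rho\lambda\left(g_k^Ts_k+\tfrac12\lambda s_k^TB_ks_k\right). \tag{5}$$

**Algorithm 1.**

**Step 1** Choose $x_0$, $\Delta_0>0$, $\mu_0>0$, constants $\rho,\beta,c_1,c_3\in(0,1)$, $c_2>1$, and $0\le\eta_1<\eta_2<1$. Put $B_0=I_n$ and $k=0$.

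**Step 2** Stop if $g_k=0$.

**Step 3** Compute an approximate solution $s_k$ of (2), and the ratio $r_k$.

**Step 4** If $r_k<\eta_1$, go to Step 5. Otherwise put $x_{k+1}=x_k+s_k$. Put $\mu_{k+1}=c_2\mu_k$ if $r_k>\eta_2$ and $\|s_k\|\ge c_3\Delta_k$, and $\mu_{k+1}=\mu_k$ if not. Go to Step 6.

**Step 5** Put $x_{k+1}=x_k+\lambda_ks_k$ and $\mu_{k+1}=c_1\mu_k$.

**Step 6** Choose $B_{k+1}$, obtain $\Delta_{k+1}$ from (4), increase $k$ by one, and return to Step 2.

**Note:** (i) An approximate solution means a step with $\|s_k\|\le\Delta_k$ and

$$Pres_k\ge\tfrac12\|g_k\|\min\left\{\Delta_k,\frac{\|g_k\|}{\|B_k\|}\right\}. \tag{6}$$

Exact solutions qualify: if $t$ is the minimum in (6), then $q_k(-tg_k/\|g_k\|)\le-t\|g_k\|/2$.

(ii) As in [7], the line search takes a positive step along a descent direction. Thus $g_k^Ts_k<0$ and $s_k^TB_ks_k>0$ whenever Step 5 is executed. This is automatic when $B_k$ is positive definite, but we do not require positive definiteness.

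(iii) We consider infinite runs, so $g_k\neq0$ and $s_k\ne0$ for all $k$. With a positive stopping tolerance in Step 2, Theorem 1 gives finite termination.

## III. CONVERGENCE OF ALGORITHM 1

The assumptions A1–A5 are numbered as in [7].

**A1:** The level set $L(x_0)=\{x: f(x)\le f(x_0)\}$ is bounded.

**A2:** $\|B_k\|\le\delta$ for some $\delta>0$ and all $k$.

Assumption A3 of [7], the global Lipschitz continuity of $g$, will not be needed. We add the following weak form of the bound that is tacit in [7].

**A0:** At least one of the sequences $\{B_k^{-1}g_k\}$ and $\{s_k\}$ is bounded.

For instance, A0 holds if the gradients are bounded and the $B_k$ are uniformly positive definite.

The rejected and the accepted iterations are indexed by

$$I=\{k:r_k<\eta_1\},\qquad J=\{k:r_k\ge\eta_1\}.$$

For $k\in I$, we rewrite Step 5 in terms of distance. Put

$$u_k=s_k/\|s_k\|,\qquad p_k=-g_k^Tu_k>0,\qquad b_k=u_k^TB_ku_k>0.$$

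Then $x_{k+1}=x_k+t_ku_k$, where $t_k$ is the first of the numbers $\beta^jp_k/b_k$, $j=0,1,\dots$, to satisfy

$$f_k-f(x_k+tu_k)\ge\rho t\left(p_k-\tfrac12tb_k\right). \tag{7}$$

Since $t_kb_k\le p_k$, we have

$$f_k-f_{k+1}\ge\tfrac12\rho\, t_kp_k\qquad(k\in I). \tag{8}$$

**Theorem 1.** Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1 with $\eta_1>0$. If A0, A1 and A2 hold, then

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{9}$$

**Proof.** By (6) and (8), $\{f_k\}$ is decreasing. Hence the iterates lie in the compact set $L(x_0)$, and $f_k-f_{k+1}\to0$. Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$.

*Accepted steps.* Since $\|B_k^{-1}g_k\|\ge\varepsilon/\delta$, (4) and (6) give

$$f_k-f_{k+1}\ge\frac{\eta_1\varepsilon^2}{2\delta}\min\{\mu_k,1\}\qquad(k\in J,\ k\ge1). \tag{10}$$

So $\mu_k<1$ for all large $k\in J$. As $\mu_k$ grows only at indices in $J$, and then by the factor $c_2$, it is bounded. Either alternative in A0 therefore gives a constant $D$ with $\|s_k\|\le D$ for all $k$.

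*Rejected steps.* Let $k\in I$. From $b_k>0$ and (6),

$$p_k\ge\frac{Pres_k}{\|s_k\|}\ge\sigma:=\frac\varepsilon2\min\left\{1,\frac{\varepsilon}{\delta D}\right\}.$$

By compactness, there is $\tau\in(0,\sigma/\delta]$ such that $\|g(y)-g(x)\|\le(1-\rho)\sigma$ whenever $x\in L(x_0)$ and $\|y-x\|\le\tau$. For $0<t\le\tau$, the mean value theorem gives

$$f_k-f(x_k+tu_k)\ge t\,\bigl(p_k-(1-\rho)\sigma\bigr)\ge\rho\,tp_k,$$

so $t$ satisfies (7). The search starts at $p_k/b_k\ge\sigma/\delta\ge\tau$, and hence stops at some $t_k\ge\beta\tau$. By (8),

$$f_k-f_{k+1}\ge\tfrac12\rho\beta\tau\sigma\qquad(k\in I). \tag{11}$$

Thus $I$ is finite. From some index on, $k\in J$ and $\mu_k$ is nondecreasing, so (10) contradicts $f_k-f_{k+1}\to0$. ∎

**Note:** (i) The proof uses only one continuous derivative of $f$. It remains valid for $c_1=1$, when $\mu_k$ is never reduced and the contraction behind (c) is absent.

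(ii) The proof covers every run for which the argument in [7] is valid. To see this, keep A1, A2 and $\eta_1>0$, drop A0, and suppose that (9) fails. The last paragraph of the proof shows that $I$ is infinite. For each $D$, (11) holds at those $k\in I$ with $\|s_k\|\le D$. Hence $\Delta_k\ge\|s_k\|\to\infty$ along $I$.

On the other hand, $\mu_k\to0$. This is clear if $J$ is finite. Otherwise it follows from (10) and $\mu_k\le c_2\mu_j$, where $j$ is the last index in $J$ before $k$. So (9) holds whenever the inference from $\mu_k\to0$ to $\Delta_k\to0$ is correct.

In the next three examples, (2) is solved exactly, A1 and A3 hold, the gradients are bounded, and every $B_k$ is positive definite. Each example violates just one hypothesis of Theorem 1, and (9) fails.

**Example 1 (without A0).** Let $f(x)=\|x\|^2/2$ on $R^2$, with $x_0=(2,0)^T$, $\Delta_0=1$ and $\mu_0=1/c_2$. Then $r_0=1$, $x_1=(1,0)^T$ and $\mu_1=1$.

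Suppose that $k\ge1$, $\frac12\le\|x_k\|\le1$ and $\mu_k\le1$. Put $\theta=4^{-k}$, and choose orthonormal vectors $v,w$ with $x_k=av+\theta w$, where $|a|\le1$. Take

$$B_k=vv^T+\mu_k\theta^2ww^T.$$

Then $\|B_k\|=1$ and $\Delta_k\ge1/\theta$. Since $\mu_k\le1$, the unconstrained minimizer of $q_k$ is not interior to the trust region, so $\|s_k\|=\Delta_k\ge4$. Therefore $f(x_k+s_k)>f_k$, the step is rejected, and $\mu_{k+1}\le1$.

The optimality condition for (2) is $(B_k+\xi I_n)s_k=-x_k$ with $\xi\ge0$. It gives $|v^Ts_k|\le1$, and so

$$|x_k^Tu_k|\le\frac1{\|s_k\|}+\theta\le2\theta.$$

Every point of the line $x_k+tu_k$ has squared norm at least $\|x_k\|^2-(x_k^Tu_k)^2$. Together with (8), this yields

$$\|x_k\|^2-4\cdot16^{-k}\le\|x_{k+1}\|^2\le\|x_k\|^2.$$

Since $\sum_{k\ge1}4\cdot16^{-k}=4/15$, the construction continues indefinitely, and $\|g_k\|^2=\|x_k\|^2\ge11/15$ for all $k$.

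**Example 2 (without A2).** Let $f(x)=x^2/2$ on $R$, with $x_0=2$, $\Delta_0=1$, $\mu_0=1/c_2$ and $B_k=4^k$. Then $x_1=\mu_1=1$. By induction, for $k\ge1$ we have $\mu_k\ge1$, $s_k=-4^{-k}x_k$ and $r_k=2-4^{-k}$. All steps are accepted, and $g_k=x_k\ge1-\sum_{j\ge1}4^{-j}=2/3$.

**Example 3 (with $\eta_1=0$).** Let $f(x)=x^2$ on $R$, with $x_0=1$, $\Delta_0=2$, $\mu_0=1$ and $B_k=1$. At every iteration, $\mu_k=1$, $s_k=-2x_k$ and $r_k=0$. All steps are accepted, so $x_k=(-1)^k$ and $|g_k|=2$.

We turn to the rate of convergence, which rests on two further assumptions.

**A4:** $x_k\to x^*$, where $g(x^*)=0$ and $H^*=H(x^*)$ is positive definite.

**A5:** $\|(B_k-H(x_k))s_k\|/\|s_k\|\to0$.

As in the proof of [7, Theorem 2], the subproblems are now solved exactly. That theorem also assumes A1–A3. We need none of these, nor A0, and $\eta_1=0$ is allowed.

**Theorem 2.** Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1, with each $s_k$ an exact solution of (2). If A4 and A5 hold, then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.

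**Proof.** Throughout, $k$ is large. By A4 and A5,

$$B_ks_k=H^*s_k+o(\|s_k\|). \tag{12}$$

So there are constants $m,M>0$ with $s_k^TB_ks_k\ge m\|s_k\|^2$ and $\|B_ks_k\|\le M\|s_k\|$. On $[0,1]$, the function $t\mapsto q_k(ts_k)$ is least at $t=1$. Its derivative there is nonpositive, which gives

$$-g_k^Ts_k\ge s_k^TB_ks_k\ge m\|s_k\|^2. \tag{13}$$

Hence $\|s_k\|\le\|g_k\|/m\to0$ and $Pres_k\ge m\|s_k\|^2/2$. Taylor's formula and (12) give $Ares_k-Pres_k=o(\|s_k\|^2)$, so $r_k\to1$. Thus $r_k>\eta_2$, the step is accepted, and $\mu_k$ is nondecreasing.

If $\|s_k\|=\Delta_k$, then (13) and (4) give

$$m\|s_k\|^2\le-(B_k^{-1}g_k)^TB_ks_k\le\frac{M}{\mu_k}\|s_k\|^2.$$

In that case $\mu_k\le M/m$ and $\mu_{k+1}=c_2\mu_k$, which can happen only finitely often. So $s_k$ is eventually interior, and $g_k+B_ks_k=0$.

Put $e_k=x_k-x^*$. Then $g_k=H^*e_k+o(\|e_k\|)$ and $\|s_k\|\le\|g_k\|/m=O(\|e_k\|)$. By (12),

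$$H^*e_{k+1}=H^*e_k+H^*s_k=g_k+B_ks_k+o(\|e_k\|)=o(\|e_k\|).$$

Since $H^*$ is invertible, the result follows. ∎

**Note:** The outline of this second proof is known. The increases of $\mu_k$ are bounded in a similar way in [7] and, for the rule of [2], in [13, Section 7.3]. The last paragraph is the argument of Dennis and Moré [14]. Here the single inequality (13) controls the step, the predicted reduction and the multiplier.

## IV. CONCLUSIONS

Under A0–A2 and with a positive acceptance threshold, the global convergence of Algorithm 1 follows from the two decrease estimates (10) and (11). No ratio estimate, inductive lower bound on the radius, or contraction argument is required. The conditions missing from the printed statement in [7] cannot be dropped, even for strictly convex quadratic objectives. With exact subproblem solutions, A4 and A5 alone give the superlinear rate.
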